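# Localization of the weight vector in a learning rule with generalized Hebbian synapses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Oja's rule with nearest-neighbor synaptic errors on a ring of $n$ synapses, at a constant learning rate $\eta$ and without averaging. The inputs are randomly placed copies of one finitely supported pattern, of arbitrary signs, with bounded random contrast. Under two nondegeneracy conditions, the long-run overlap with the weight vectors predicted by the averaged equation tends to zero as $n\eta\to\infty$. A fixed fraction of the squared weight gathers instead on about $1/\eta$ adjacent synapses, and this width is of optimal order. If the squared contrast has a bounded density, then for each fixed $\eta$ a number of synapses independent of $n$ carries, on average, all but an arbitrarily small part of the squared weight.

## 1. Introduction

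A Hebbian neuron changes each connecting weight in proportion to the product of the incoming and outgoing signals. With the forgetting term of Oja and a suitably decreasing learning rate, the weights converge to the principal component of the inputs (cf. [14,15]). In the model of Adams, part of each change reaches the neighboring synapses. Adams asked whether a stable weight vector still emerges, and how it depends on the parameters of the network.

Botelho and Jamison [2] answered this question for the averaged equation. Under positivity assumptions, its attracting equilibria are leading eigenvectors of the product of the error matrix and the correlation matrix. Later work describes how these eigenvectors move or bifurcate as the error grows (cf. [17,18]). For translation invariant inputs they are Fourier modes, so averaging predicts that the neuron uses its whole array of synapses. Accordingly, localized receptive fields are usually explained by a prescribed synaptic arbor [12] or by a nonlinear neuron [7,11].

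In this paper we show that the prediction fails in large networks at every constant learning rate. We take a ring of $n$ synapses and present one local pattern at random positions with bounded random contrast. Under conditions (H1) and (H2) of Section 2, the following statements hold on long-run average, from every nonzero initial weight.

1. As $n\eta\to\infty$, the weight vector becomes orthogonal to the predicted eigenspace. If the spectrum peaks only at frequency zero, the prediction is correct as $n\eta\to0$ (Theorems 3.1 and 4.1).
2. Some window of about $1/\eta$ synapses carries a fixed fraction of the squared weight. When $n\eta\ge1$, no set of $o(1/\eta)$ synapses does, and the frequencies present lie within order $\eta$ of the predicted ones (Theorems 3.1 and 4.1).
3. If $\eta$ is fixed and the squared contrast has a bounded density, then a number of synapses independent of $n$ carries all but $\varepsilon$ of the squared weight (Theorem 5.1).

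The error rate is arbitrary, so the indefinite error matrices considered in [2] are included. So is Oja's rule without errors. For comparison, error bounds for Oja's rule of the form learning rate times variance over spectral gap (cf. [8]) are here at best of order $n^2\eta$.

The closest mathematical work concerns directed polymers and linear particle systems. When all coefficients are nonnegative, our process is a linear system in the sense of Liggett [10, Chapter IX]. On the infinite lattice, Nagahata and Yoshida [13] proved localization for such systems, and Bates and Chatterjee [1], following Vargas [19], proved asymptotic pure atomicity for polymers. These results use positivity, whereas a signed pattern produces cancellations. For signed local dynamics, localization of the leading Lyapunov vector was described by Pikovsky and Politi [16] on numerical and scaling grounds. Complex weights were treated on trees in [6]. We know of no earlier proof of the statements above.

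We replace the total mass of a polymer by a quadratic martingale that is insensitive to signs. Three ideas are borrowed. Proposition 4.1 adapts the fractional moment and change of measure methods of [5,9]. The comparison between the growth of diffuse and of concentrated states comes from [1]. Bounding a gradient by a growth rate, as in Proposition 5.2, was used for ballistic deposition in [4]. For background on polymers see [3].

In Section 2 we define the rule and reduce it to a product of random matrices. In Section 3 we construct the martingale and study the spectrum of the weights. Section 4 treats large $n\eta$, and Section 5 treats a fixed learning rate. In Section 6 we interpret the results.

## 2. Background and notation

Synapses are indexed by $\mathbb Z_n$, and $|x|$ is the distance from $x$ to $0$ on this ring. We write $e_x$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean or operator norm, and $1_B$ for restriction to a set $B$. For an error rate $E\in[0,1]$, let

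$$(T\omega)_x=(1-E)\omega_x+\tfrac E2(\omega_{x-1}+\omega_{x+1}).$$

This is the matrix of [2] with the two ends of the chain joined.

Fix a finitely supported $g:\mathbb Z\to\mathbb R$ and assume $n>2\operatorname{diam}(\operatorname{supp}g)+2$. Let $g_i$ be the translate of $g$ by $i\in\mathbb Z_n$. The $k$th input is $\xi_k=\zeta_kg_{i_k}$. The positions $i_k$ are uniform, the contrasts $\zeta_k$ are copies of a bounded variable $\zeta$ with $\mathbb E\zeta^2>0$, and all are independent. Each input is held for a time $\eta$, during which

$$\frac{d\omega}{dt}=V(T\xi_k-V\omega),\qquad V=\omega\cdot\xi_k.\tag{1}$$

This is the rank one equation of [2, Section 3]. Only $\eta\zeta^2$ matters, so we assume $0<\eta\le1$.

Put $\hat g(\theta)=\sum_xg(x)e^{\mathrm ix\theta}$ and

$$\sigma(\theta)=(1-E+E\cos\theta)\,|\hat g(\theta)|^2 .$$

Throughout the paper we assume:

**(H1)** $\hat g$ has no real zero.

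**(H2)** $\sigma''<0$ at every point where $\sigma$ attains its maximum.

For example, $g=e_0$ satisfies both conditions when $E>0$. So does $g=(-1,3,-1)$ with $E=1$, for which the maxima are at $\pm\pi/3$. We denote by $r\ge1$ the degree of the trigonometric polynomial $\sigma$.

The averaged equation is $d\omega/dt=T\Gamma\omega-(\omega\cdot\Gamma\omega)\omega$, with $\Gamma=\mathbb E\,\xi\xi^{\mathrm t}$. The matrix $T\Gamma$ is circulant, with eigenvalues proportional to $\sigma(\theta)$ at the frequencies $\theta=2\pi j/n$. Let $\kappa\ge\sigma(0)>0$ be the largest of these values of $\sigma$, and put $d=\kappa-\sigma$. Let $\Pi$ and $\Pi_u$ be the orthogonal projections onto the modes with $d=0$ and $d<u^2$, respectively.

An averaged solution has the direction of $e^{tT\Gamma}\omega(0)$. This direction approaches the range of $\Pi$ unless $\Pi\omega(0)=0$. The range has dimension at most $2r$, so its unit vectors satisfy $\|f\|_\infty^2\le2r/n$.

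**Proposition 2.1.** *Let $\omega(0)\ne0$, and let $w_k=\omega/\|\omega\|$ after $k$ inputs. Put $q=g\cdot Tg$ and $a_k=\int_0^{\eta\zeta_k^2}e^{qs}\,ds$.*

(1) *The vector $w_k$ is a positive multiple of $(I+a_kTg_{i_k}g_{i_k}^{\mathrm t})w_{k-1}$.*

(2) *Almost surely, every weak limit of the empirical measures of $(w_k)$ is a stationary law of this Markov chain.*

**Proof.** (1) Under Eq. (1), $V'=\zeta_k^2qV-V^3$, so $V$ stays bounded. Hence $\omega(t)=\exp(-\int_0^tV^2)\exp(tT\xi_k\xi_k^{\mathrm t})\omega(0)$. Summing the exponential series gives the stated matrix, whose determinant is $1+a_kq=e^{\eta\zeta_k^2q}>0$.

(2) The chain is Feller on a compact space. Apply the martingale law of large numbers to $\phi(w_k)-\mathbb E[\phi(w_k)\mid w_{k-1}]$, for a countable dense set of continuous functions $\phi$. □

We state our theorems for an arbitrary stationary law $\pi$. By part (2), they also bound the upper and lower limits of time averages, almost surely. For a unit vector $w$, let $\mu_k(w)$ be the sum of the $k$ largest numbers $w_x^2$, with $\mu_k=1$ for $k\ge n$.

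In Sections 2–4, the positive constants $c,C$ depend only on $g$, $E$ and the law of $\zeta$. Subscripts indicate further dependence, and $\asymp$ means comparability up to such constants. The gain $a$ satisfies

$$0\le a\le C\eta,\qquad1+aq\ge c,\qquad m_1:=\mathbb Ea\asymp\eta,\qquad m_2:=\mathbb Ea^2\asymp\eta^2.\tag{2}$$

**Remark 2.1.** We use only (2) and, in Section 5, a bounded density for $a$. The theorems therefore also hold for the discrete rule in which $w_k$ is the normalization of $w_{k-1}+\eta(w_{k-1}\cdot\xi_k)T\xi_k$, provided $1+\eta\zeta^2q\ge c$. This condition is automatic for $E\le1/2$.

Let $G$ be the matrix with columns $g_i$. By (H1), $G$ and $G^{-1}$ are bounded uniformly in $n$. The vector of responses $v=G^{\mathrm t}w$ changes, up to normalization, by

$$v\longmapsto v+a\,v_i\,Ke_i,\qquad K=G^{\mathrm t}TG.\tag{3}$$

Here $K$ is the symmetric circulant matrix with symbol $\sigma$, and $K_{ii}=q$.

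We call (3) an *event* at $i$. From now on events occur at each site at the times of independent Poisson processes of rate one, which does not change the stationary laws. Let $M_t$ be the product of the maps (3) up to time $t$. In expectations $\mathbb E_\pi$, the vector $w$ has law $\pi$ and is independent of the events, and $v=G^{\mathrm t}w/\|G^{\mathrm t}w\|$. By stationarity and submultiplicativity,

$$\mathbb E_\pi\log\|M_tv\|=t\chi(\pi),\qquad\chi(\pi)\le\chi_n:=\lim_{t\to\infty}t^{-1}\mathbb E\log\|M_t\|.\tag{4}$$

## 3. The spectrum of the weight vector

### 3.1. A quadratic martingale

Let $\langle\cdot\rangle$ denote the average over the $n$ frequencies. For $u>0$, let $H_u$ be the circulant matrix with symbol $h_u=u^2/(u^2+d)$. Put

$$Q_u(v)=v\cdot H_uv,\qquad b(u)=\frac{m_2\langle\sigma^2h_u\rangle}{2m_1u^2}.$$

By (H2), $\max\sigma-\sigma(\theta)$ is comparable to the squared distance from $\theta$ to the finite set of maxima. In particular $\max\sigma-\kappa\le C/n^2$. Summing over the frequencies gives

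$$\langle h_u\rangle\le C(u+1/n)\quad(u>0),\qquad\langle\sigma^2h_u\rangle\ge c(u+1/n)\quad(0<u\le1).\tag{5}$$

The function $b$ decreases strictly from $\infty$ to $0$, so there is a unique $u_0$ with $b(u_0)=1$. From (5),

$$u_0^2\asymp\eta^2+\eta/n,\qquad b(u)\le C\eta(u+1/n)/u^2.\tag{6}$$

Thus $b(u)\le Cu_0/u$ for $u\ge u_0$. We set

$$H=H_{u_0},\quad Q=Q_{u_0},\quad\gamma=2m_1(\kappa+u_0^2)\asymp\eta,\quad\tau=\frac1{2m_1u_0^2},\quad N_t=e^{-\gamma t/2}M_t .$$

We write $X_t=N_tv$ and denote its generator by $\mathcal L$. For $u\ge u_0$ we put $D=u/u_0$. Then $Q\le Q_u\le\min(D^2Q,\|\cdot\|^2)$.

**Lemma 3.1.** *For $u\ge u_0$,*

$$\tau\mathcal LQ_u(v)=(D^2-1)Q_u(v)-D^2(1-b(u))\|v\|^2.\tag{7}$$

*In particular, for $v\ne0$, $W_t=Q(X_t)/Q(v)$ is a positive martingale. For $m\ge1$ and $t\le m\tau$,*

$$\mathbb EW_t^2\le C_m,\qquad\mathbb E(\log W_t)^2\le C_m.\tag{8}$$

**Proof.** An event at $i$ changes $Q_u$ by

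$$J_i=2av_i(KH_uv)_i+a^2\langle\sigma^2h_u\rangle v_i^2.\tag{9}$$

Average over $a$, sum over $i$, and subtract $\gamma Q_u$. The identity $\sigma h_u=(\kappa+u^2)h_u-u^2$ then gives (7).

Let $\nu=m_2\langle\sigma^2h_u\rangle=D^2b(u)/\tau$. Both $\nu$ and $\nu/u^2$ are bounded, and $\|v\|^2\le(1+C/u^2)Q_u(v)$. Hence $\nu\|v\|^2\le CQ_u(v)$. The Cauchy–Schwarz inequality gives $(KH_uv)_i^2\le\langle\sigma^2h_u\rangle Q_u(v)$. It follows that $J_i^2\le C\nu v_i^2Q_u(v)$, and so

$$\tau\mathcal L(Q_u^2)\le2D^2Q_u^2-D^2\bigl(2-Cb(u)\bigr)Q_u\|v\|^2 .$$

For a sufficiently large constant $D$, the last term can be dropped. Gronwall's inequality gives the first bound in (8).

If an event takes $v$ to $v'$, then $v=v'-a(1+aq)^{-1}v_i'Ke_i$. Taking $u=u_0$ above, we obtain

$$Q(v)^{1/2}\le Q(v')^{1/2}+C\nu^{1/2}|v_i'|\le CQ(v')^{1/2}.$$

Thus a jump reduces $W$ by at most a constant factor.

Let $s$ be the first time at which $W\le1/2$. By optional stopping,

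$$1\le\tfrac12+\bigl(C_m\mathbb P(s>m\tau)\bigr)^{1/2}.$$

So $\mathbb P(s>m\tau)\ge c_m$, uniformly in $v$. By the strong Markov property, the number of successive halvings before time $m\tau$ has a geometric tail. Each halving loses a bounded factor, so $-\log W_t$ has an exponential upper tail. Since $\log W_t\le W_t$, the second bound follows. □

### 3.2. Stationary estimates

The function $\log(Q_u(v)/\|v\|^2)$ is bounded and depends only on the direction of $v$. Therefore

$$\mathbb E_\pi\log\frac{Q_u(X_t)}{Q_u(v)}=(2\chi(\pi)-\gamma)t.\tag{10}$$

Taking $u=u_0$ and using (8) gives $(2\chi(\pi)-\gamma)\tau\ge-C$. Concavity of the logarithm gives $\mathcal L\log Q_u\le\mathcal LQ_u/Q_u$. Hence, by (7),

$$-C\le D^2-D^2(1-b(u))\,\mathbb E_\pi Q_u(v)^{-1}.$$

We conclude that

$$\mathbb E_\pi Q_u(v)^{-1}\le1+C\bigl(b(u)+D^{-2}\bigr)\quad\text{if }b(u)\le\tfrac12,\qquad\mathbb E_\pi Q(v)^{-1}\le C.\tag{11}$$

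The second bound follows from the first by taking $D$ to be a large constant.

**Theorem 3.1.** *Assume* (H1) *and* (H2). *For all $n$, all $\eta\le1$ and every stationary law $\pi$:*

(1) $\mathbb E_\pi\|(I-\Pi_u)w\|^2\le C\eta/u$ *for $u\ge1/n$.*

(2) $\mathbb E_\pi\mu_k(w)\le C\sqrt{k(\eta+1/n)}$ *for $k\ge1$.*

(3) *If $\sigma$ attains its maximum only at $\theta=0$, then $\mathbb E_\pi\|\Pi w\|^2\ge1-Cn\eta$.*

**Proof.** For $u\ge1/n$ we have

$$\mathbb E_\pi(1-Q_u(v))\le C\eta/u.\tag{12}$$

When $u/\eta$ exceeds a large constant, this follows from (6), (11) and $1-Q_u\le Q_u^{-1}-1$. Otherwise it is trivial.

On the modes with $d\ge u^2$ we have $1-h_u\ge1/2$, which proves (1) for $v$. In case (3), $d\ge c/n^2$ at every nonzero frequency, so (12) with $u=1/n$ proves (3) for $v$. Both bounds pass to $w$, because $G$ commutes with the projections and has bounded condition number.

For (2), let $k\le n$ and $u\ge1/n$. We have $\|\Pi_uw\|_\infty^2\le n^{-1}\operatorname{rank}\Pi_u\le2\langle h_u\rangle\le Cu$. Thus $\mathbb E_\pi\mu_k(w)\le C(ku+\eta/u)$. Choose $u=\sqrt{(\eta+1/n)/k}$. □

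## 4. Large networks

In Sections 4.1–4.3 we assume $n\eta\ge A$, where the constant $A\ge2$ is so large that $\max\sigma-\kappa\le u_0^2/2$. Then $u_0\asymp\eta$ and $\tau\asymp\eta^{-3}$. Put $\ell=\lceil1/\eta\rceil$.

We show that a diffuse vector grows at the rate $\gamma/2$, while the long-run growth rate is strictly smaller. The weight vector therefore cannot stay diffuse.

### 4.1. Second moments

**Lemma 4.1.** (1) $|H_{xy}|\le C\eta e^{-c\eta|x-y|}$.

(2) $\mathbb E\|N_tv\|^2\le C\|v\|^2$ *for all $t$, and* $\mathbb E\|N_\tau v\|^2\le CQ(v)$.

(3) *Let $j\ge1$ be an integer, $L=j\ell$ and $t\le2j^2\tau$. If $v$ is supported in an arc $B$ of at most $2L$ sites, then for every set $F$,*

$$\mathbb E\|1_FN_tv\|^2\le Ce^{-c\operatorname{dist}(F,B)/L}\|v\|^2 .$$

**Proof.** The matrix $P_t=\mathbb EN_t$ has symbol $e^{-m_1t(u_0^2+d)}$. With $\rho_t=\min(\eta^{-1},\sqrt{1+\eta t})$, we claim that

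$$|(P_t)_{x0}|+|(P_tK)_{x0}|\le C\rho_t^{-1}e^{-c|x|/\rho_t-ct/\tau}.\tag{13}$$

For the corresponding kernels on $\mathbb Z$, shift the Fourier integral by $\pm\mathrm i\alpha$, with $0\le\alpha\le1$. Since $\operatorname{Re}\sigma(\theta\pm\mathrm i\alpha)\le\sigma(\theta)+C\alpha^2$, condition (H2) gives the bound

$$C(1+\eta t)^{-1/2}\exp\bigl(-\alpha|x|-t/(4\tau)+C\eta t\alpha^2\bigr).$$

Take $\alpha=c/\rho_t$ with $c$ small, and sum over translates by $n\ge\rho_t$. This proves (13). Part (1) follows from $H=\tau^{-1}\int_0^\infty P_{2t}\,dt$.

Let $y_x(t)=\mathbb E(N_tv)_x^2$. Variation of constants and the isometry for compensated Poisson integrals give

$$y_x(t)=(P_tv)_x^2+\int_0^t\sum_zp(x-z,t-s)\,y_z(s)\,ds,\qquad p(x,t)=m_2(P_tK)_{x0}^2.\tag{14}$$

The kernel $p$ is nonnegative and even in $x$, and its total mass is $b(u_0)=1$. Its mass on $t>\tau$ is

$$\frac{m_2}{2m_1}\Bigl\langle\frac{\sigma^2e^{-1-d/u_0^2}}{u_0^2+d}\Bigr\rangle\ge c,$$

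because a fraction at least $c\eta$ of the frequencies have $d\le u_0^2$ and $\sigma\ge c$. By (13), for $0\le\alpha\le c\eta$,

$$\int_0^\infty\sum_xp(x,t)(\cosh\alpha|x|-1)\,dt\le C\alpha^2/\eta^2 .$$

Put $\lambda=C_1\eta\alpha^2$ and $\tilde p(t)=e^{-\lambda t}\sum_xp(x,t)\cosh\alpha|x|$. The mass of $\tilde p$ is at most $1+C\alpha^2/\eta^2-c(1-e^{-\lambda\tau})$. Choose $C_1$ large and then $c_1$ small. For $\alpha\le c_1\eta$, this mass is at most $1$, and the mass on $[0,\tau]$ is at most $1-c$. The renewal measure $U=\sum_{k\ge0}\tilde p^{*k}$ therefore gives each interval of length $\tau$ mass at most $U([0,\tau])\le C$.

Fix a site $z$, and let $\phi(x)=\cosh\alpha|x-z|$ and $Y(t)=e^{-\lambda t}\sum_x\phi(x)y_x(t)$. We have $\phi(x+y)+\phi(x-y)\le2\phi(x)\cosh\alpha|y|$. Hence (14) gives $Y\le Y_0+\tilde p*Y$, where, by (13) and Young's inequality,

$$Y_0(t)=e^{-\lambda t}\sum_x\phi(x)(P_tv)_x^2\le Ce^{-ct/\tau}\sum_x\phi(x)v_x^2 .$$

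Thus $Y\le U*Y_0\le C\sum_x\phi(x)v_x^2$. Taking $\alpha=c_1/L$ and $z\in B$ proves (3). Taking $\alpha=0$ proves the first bound in (2).

For $\alpha=0$ we also have $\int_0^\infty Y_0=\tau Q(v)$, so $\int_0^\tau\mathbb E\|N_tv\|^2dt\le C\tau Q(v)$. The first bound and the Markov property give $\mathbb E\|N_\tau v\|^2\le C\,\mathbb E\|N_tv\|^2$ for $t\le\tau$. Averaging over $t$ completes the proof. □

### 4.2. The long-run growth rate

**Proposition 4.1.** $\chi_n\le\gamma/2-c/\tau$.

**Proof.** Let $j$ be a large integer, $L=j\ell$ and $t=j^2\tau$. Divide the ring into arcs with lengths in $[L,2L)$, using a single arc if $n<L$. Let $v$ be a unit vector supported in one arc $B$.

Let $F$ be the set of sites within distance $\sqrt j\,L$ of $B$, and let $\mathcal N$ count the events in $F\times[0,t]$. By Chebyshev's inequality, the set $\mathcal A=\{\mathcal N\ge|F|t+\gamma t/2\}$ satisfies

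$$\mathbb P(\mathcal A)\le\frac{4|F|}{\gamma^2t}\le Cj^{-1/2}.$$

Let $\tilde{\mathbb P}$ have density $W_t$ with respect to $\mathbb P$. By Girsanov's theorem for point processes, under $\tilde{\mathbb P}$ the events at $i$ have intensity $1+\bar J_i/Q$, evaluated at $X_{s-}$. Here $\bar J_i$ is the mean of (9) over $a$, with $u=u_0$. The martingale property says that $\sum_i\bar J_i=\gamma Q$. Therefore

$$\mathcal N-|F|t-\gamma t=\mathcal M-\mathcal R,\qquad\mathcal R=\int_0^t\sum_{i\notin F}\frac{\bar J_i(X_s)}{Q(X_s)}\,ds,$$

where $\mathcal M$ is the compensated count under $\tilde{\mathbb P}$.

By (9), $\sum_{i\notin F}|\bar J_i(X_s)|\le C\eta\|1_{F^c}X_s\|\,\|X_s\|$. Lemma 4.1 and $Q(v)\le1$ give

$$Q(v)\tilde{\mathbb E}|\mathcal R|\le C\eta te^{-c\sqrt j},\qquad Q(v)\tilde{\mathbb E}\mathcal M^2=Q(v)\tilde{\mathbb E}\mathcal N\le C|F|t .$$

Outside $\mathcal A$, either $|\mathcal M|$ or $|\mathcal R|$ exceeds $\gamma t/4$. Hence

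$$\mathbb E[Q(X_t);\mathcal A^c]=Q(v)\tilde{\mathbb P}(\mathcal A^c)\le Cj^{-1/2}.$$

Applying the Cauchy–Schwarz inequality on $\mathcal A$ and on $\mathcal A^c$, we obtain $\mathbb E\,Q(X_t)^{1/2}\le Cj^{-1/4}$. Lemma 4.1(2) then gives $\mathbb E\|N_{t+\tau}v\|\le Cj^{-1/4}$. With Lemma 4.1(3), the sum over all arcs satisfies

$$\sum_{B'}\mathbb E\|1_{B'}N_{t+\tau}v\|\le C\sum_{k\ge0}\min(j^{-1/4},e^{-ck})\le\tfrac12$$

for a sufficiently large constant $j$.

By linearity, the norm $\|v\|_*=\sum_B\|1_Bv\|$ satisfies $\mathbb E\|N_{t+\tau}v\|_*\le\frac12\|v\|_*$ for every $v$. Iteration and Jensen's inequality give $\chi_n-\gamma/2\le-(\log2)/(t+\tau)$. □

### 4.3. The growth of diffuse vectors

Divide the ring into arcs with lengths in $[\ell,2\ell)$, called *blocks*. Let $\beta(v)=\max_B\|1_Bv\|$, the maximum being taken over the blocks, and let $Z(v)=\eta^{-1/2}\|Hv\|_\infty$.

**Lemma 4.2.** *Fix $m\ge1$, and let $\|v\|\le1$ and $t\le m\tau$. Then $\mathbb EZ(N_tv)^3\le C_m\beta(v)$. Moreover, $Q(N_tv)-Q(v)\to0$ in probability as $\beta(v)\to0$, uniformly in $n,\eta,t$ and $v$.*

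**Proof.** Consider the seminorms $Z_B(v)=\eta^{-1/2}\|1_BHv\|_\infty$. Lemma 4.1(1) and the Cauchy–Schwarz inequality give

$$Z_B(v)^2\le CQ(v),\qquad Z_B(v)^2\le C\sum_xe^{-c\eta\operatorname{dist}(x,B)}v_x^2 .$$

By the first bound and (8), the $L^4$ norm of $Z_{B'}(N_t1_Bv)$ is at most $C_m\|1_Bv\|$. By the second bound and Lemma 4.1(3), its $L^2$ norm is at most

$$C_me^{-c_m\eta\operatorname{dist}(B,B')}\|1_Bv\|.$$

Hölder's inequality gives a bound of this last form for the $L^3$ norm. The inequalities of Minkowski and Young now give

$$\mathbb EZ(N_tv)^3\le\sum_{B'}\mathbb EZ_{B'}(N_tv)^3\le C_m\sum_B\|1_Bv\|^3\le C_m\beta(v).$$

Since $H^{-1}=I+u_0^{-2}(\kappa I-K)$, we have $\|v\|_\infty\le C\eta^{-2}\|Hv\|_\infty$. By (5) and (9), the jumps of $Q$ thus satisfy $|J_i|\le C\eta^{3/2}|v_i|Z(v)$. Put $Q^*=\sup_{s\le t}Q(X_s)$, which is tight by Doob's inequality. For every $u=Du_0\ge u_0$, the predictable quadratic variation of $Q(X_s)$ on $[0,t]$ is at most

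$$\frac C\tau\int_0^tZ(X_s)^2\|X_s\|^2ds\le CQ^*\Bigl[\frac1\tau\int_0^t\bigl(\|X_s\|^2-Q_u(X_s)\bigr)ds+\frac{D^2}\tau\int_0^tZ(X_s)^2ds\Bigr].$$

Integrating (7) and using Lemma 4.1(2), we see that the first term in brackets has mean at most $D^{-2}+Cm/D$. The second has mean at most $C_mD^2\beta(v)^{2/3}$. Let $\beta(v)\to0$ and then $D\to\infty$. The predictable variation tends to zero in probability, and Lenglart's inequality completes the proof. □

The next lemma shows that large coordinates cannot cancel the growth of the remaining ones.

**Lemma 4.3.** *Given $m\ge1$ and $\varepsilon>0$, there is an integer $k$, independent of $n$ and $\eta$, with the following property. For every unit vector $v$ there is a union $S$ of at most $k$ blocks such that, for each $t\le m\tau$,*

$$\mathbb P\bigl(Q(N_tv)\ge Q(1_{S^c}v)-\varepsilon\bigr)\ge1-\varepsilon .$$

**Proof.** Choose a large integer $R$, and then numbers $1=\delta_1>\dots>\delta_{R+1}>0$, each sufficiently small in terms of $m$, $\varepsilon$ and its predecessor. For some $j\le R$, the blocks with $\delta_{j+1}<\|1_Bv\|\le\delta_j$ carry squared norm at most $1/R$.

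Write $v=v'+v''+v'''$, where $v''$ is the restriction to these blocks, $v'$ is the restriction to blocks of larger norm, and $v'''$ to blocks of smaller norm. Let $S$ be the union of the blocks of $v'$ and $v''$. There are at most $\delta_{R+1}^{-2}$ of them. We have

$$Q(N_tv'+N_tv''')\ge Q(N_tv''')-2\eta^{1/2}\|N_tv'\|_1\,Z(N_tv''').$$

Lemma 4.1(3) gives

$$\eta^{1/2}\mathbb E\|N_tv'\|_1\le C_m\sum_B\|1_Bv'\|\le C_m/\delta_j.$$

Also $\beta(v''')\le\delta_{j+1}$. By Lemma 4.2 and the choice of $\delta_{j+1}$, it follows that $Q(N_tv'+N_tv''')\ge Q(v''')-\varepsilon/2$ with probability at least $1-\varepsilon/2$.

Finally, $Q^{1/2}$ is a norm, $Q(v''')\le1$, and $\mathbb EQ(N_tv'')\le1/R$. For $R$ large, adding $N_tv''$ therefore costs at most $\varepsilon/2$ in the lower bound and $\varepsilon/2$ in probability. □

### 4.4. Loss of the principal component

**Theorem 4.1.** *Assume* (H1) *and* (H2).

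(1) *For all $n$, all $\eta\le1$ and every stationary law $\pi$,*

$$\mathbb E_\pi\max_B\|1_Bw\|^2\ge c,$$

*where $B$ ranges over the arcs of at most $\lceil1/\eta\rceil$ sites.*

(2) $\mathbb E_\pi\|\Pi w\|^2\to0$ *as $n\eta\to\infty$, uniformly in $\eta\le1$ and in $\pi$.*

**Proof.** (1) If $n\eta<A$, a bounded number of such arcs cover the ring. Let $n\eta\ge A$. The restriction of $G^{\mathrm t}w$ to a block depends on $w$ in boundedly many such arcs, so it suffices to show that $\mathbb E_\pi\beta(v)^2\ge c$.

Suppose instead that $\beta(v)\to0$ in probability along a sequence of triples $(n,\eta,\pi)$. By Lemma 4.2 and (11), $W_\tau\to1$ in probability. By (8), $\mathbb E_\pi\log W_\tau\to0$. But (4), (10) and Proposition 4.1 give $\mathbb E_\pi\log W_\tau\le-c$, a contradiction.

(2) Take a sequence with $n\eta\to\infty$ and unit vectors $f$ in the range of $\Pi$. Fix $m$ and put $t=m\tau$. Since $Kf=\kappa f$, the mean of $f\cdot N_tv$ given $v$ is $e^{-m/2}f\cdot v$. Its variance is

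$$m_2\kappa^2\int_0^te^{-(t-s)/\tau}\sum_xf_x^2\,y_x(s)\,ds\le\frac{C\eta^2\tau}n\le\frac C{n\eta}.$$

For the set $S$ of Lemma 4.3 we have $|f\cdot1_Sv|^2\le Ck\ell/n\to0$. Since $Hf=f$, we also have $Q(1_{S^c}v)\ge(f\cdot1_{S^c}v)^2$. As $\varepsilon$ is arbitrary,

$$Q(N_tv)\ge(f\cdot v)^2-o(1),$$

where $o(1)$ tends to zero in probability. Moreover, $1/Q(N_tv)$ is tight by (8) and (11). Therefore

$$\frac{(f\cdot N_tv)^2}{\|N_tv\|^2}\le\frac{e^{-m}(f\cdot v)^2+o(1)}{Q(N_tv)}\le e^{-m}+o(1).$$

The left side is at most $1$ and has the law of $(f\cdot v)^2$. Letting $m\to\infty$ after the limit along the sequence gives $\mathbb E_\pi(f\cdot v)^2\to0$. The result follows because $\operatorname{rank}\Pi\le2r$ and $\|\Pi w\|\le C\|\Pi v\|$. □

## 5. Fixed learning rate: Complete localization

In this section $\eta$ is fixed, and constants may depend on it. We assume that $\zeta^2$ has a bounded density. Then so does $a$.

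Theorem 4.1 allows the weights to be partly diffuse, provided that the fast growth of diffuse states is offset by slow growth of concentrated ones. We exclude this by showing that concentrated states already attain the rate $\chi_n$, asymptotically.

### 5.1. The growth of concentrated vectors

Let $\tilde M_t$ be obtained from $M_t$ by transposing each factor and keeping the order. Then $M_tK=K\tilde M_t$. On the ring, time reversal shows that $\tilde M_t$ has the law of $M_t^{\mathrm t}$. Both products also act on finitely supported vectors on $\mathbb Z$, and both have the following properties.

**(F1)** The images of all vectors supported in a given interval are supported in that interval enlarged on each side by $r$ times a Poisson variable of mean $rt$. Indeed, only events at $r$ sites can move an edge outward, and they move it by at most $r$. For fixed $t$ and a fixed initial interval, the processes on $\mathbb Z_n$ and on $\mathbb Z$ can thus be coupled to agree with probability tending to one as $n\to\infty$.

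**(F2)** An event at $i$ changes $\log\|v\|$ by at most $C\sum_{|x-i|\le r}v_x^2/\|v\|^2$, because each factor is local, bounded and has a bounded inverse. The sum of these bounds over $i$ is at most $C$. Hence the total variation of the logarithm of the norm between two stopping times has mean at most $C$ times their mean difference. Its variation $\mathcal V_t$ on $[0,t]$ satisfies $\mathbb Ee^{\mathcal V_t}\le e^{Ct}$.

**Lemma 5.1.** *If $y,z$ are vectors in a Hilbert space, not both zero, then*

$$\mathbb E\log^+\frac{\max(\|y\|,\|z\|)}{\|y+az\|}\le C .$$

**Proof.** We may assume $z\ne0$. Two values of $a$ with $\|y+az\|\le\rho\|z\|$ differ by at most $2\rho$, so this inequality has probability at most $C\rho$. Now use $\max(\|y\|,\|z\|)\le\|y+az\|+C\|z\|$. □

Put $\psi_x(t)=\log\|M_tKe_x\|$.

**Proposition 5.1.** (1) *On $\mathbb Z_n$ or on $\mathbb Z$, for every finitely supported $v\ne0$ and every nondecreasing $1$-Lipschitz function $\phi$,*

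$$\mathbb E\phi(\log\|M_tv\|)\ge\mathbb E\phi\bigl(\log\|v\|_\infty+\psi_0(t)\bigr)-C.\tag{15}$$

(2) *On $\mathbb Z$, $\psi_0(t)/t$ converges in $L^1$ to a constant $\Lambda$.*

**Proof.** (1) Choose $x$ with $|v_x|=\|v\|_\infty$. Let $s$ be the time of the first event at $x$, let $a$ be its gain, and put $y=M_{s-}v$. The mean number of earlier events within distance $r$ of $x$ is at most $2r$. Applying Lemma 5.1 to the coordinate $x$ at each of them gives $\mathbb E\log^+(|v_x|/|y_x|)\le C$.

Let $M'$ be the product over $(s,s+t]$. It has the law of $M_t$, the gain $a$ is independent of $(y,M')$, and

$$M_{s+t}v=M'y+a\,y_xM'Ke_x .$$

By Lemma 5.1, $\log\|M_{s+t}v\|$ is at least $\log|y_x|+\log\|M'Ke_x\|$ minus a nonnegative error of bounded mean. By (F2), replacing $s+t$ by $t$ on the left adds another error of bounded mean. This proves (15).

(2) Apply (15) conditionally to $v=M_sKe_0$, where $s$ is now deterministic. By (F1), $\mathbb E\log(\|v\|/\|v\|_\infty)\le C\log(2+s)$. The class of functions $\phi$ is invariant under translations, so induction gives

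$$\mathbb E\phi(\psi_0(ks))\ge\mathbb E\phi(\psi^{(1)}+\dots+\psi^{(k)})-Ck\log(2+s),$$

where the $\psi^{(j)}$ are independent copies of $\psi_0(s)$. Take $\phi(y)=\min(y-k\mathbb E\psi_0(s),0)$. The law of large numbers, with (F2) for intermediate times, gives

$$\limsup_{t\to\infty}\mathbb E\Bigl(\frac{\mathbb E\psi_0(s)}s-\frac{\psi_0(t)}t\Bigr)^+\le\frac{C\log(2+s)}s .$$

Let $\Lambda=\limsup_{s\to\infty}\mathbb E\psi_0(s)/s$, which is finite by (F2). Then $\mathbb E(\Lambda-\psi_0(t)/t)^+\to0$. Together with the definition of $\Lambda$, this implies convergence in $L^1$. □

**Proposition 5.2.** $\limsup_{n\to\infty}\chi_n\le\Lambda$.

**Proof.** We first work on $\mathbb Z$. Fix a level $z$ and let $\phi(y)=(y-z)^+$. We compute the right derivative of $\mathbb E\phi(\psi_0(t))$ in two ways.

Add a short time interval at the end. By (F2), the derivative is at most $C\,\mathbb P(\psi_0(t)\ge z-C)$. If instead the interval is added at the beginning, the derivative is seen to equal

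$$\sum_{i:\,K_{i0}\ne0}\mathbb E\bigl[\phi(\log\|M_tKe_0+aK_{i0}M_tKe_i\|)-\phi(\psi_0(t))\bigr],$$

with $a$ independent of $M_t$.

By Lemma 5.1, the logarithm here is at least $\max(\psi_0,\psi_i)$ minus a nonnegative error whose mean given $M_t$ is bounded. This error affects the lower bound for $\phi$ only when the maximum exceeds $z$. By translation invariance, the $i$th term is therefore at least $\mathbb E(\phi(\psi_i)-\phi(\psi_0))^+-C\,\mathbb P(\psi_0>z)$. Since $K_{r0}\ne0$, we obtain

$$\mathbb E\bigl(\phi(\psi_r(t))-\phi(\psi_0(t))\bigr)^+\le C\,\mathbb P(\psi_0(t)\ge z-C).\tag{16}$$

Now take $z=(\Lambda+\varepsilon)t$, with $t$ a large integer. We have

$$\max_{0\le x<2t}\phi(\psi_x)\le\sum_{0\le x<r}\phi(\psi_x)+\sum_{0\le x<2t}\bigl(\phi(\psi_{x+r})-\phi(\psi_x)\bigr)^+ .$$

By (16) and Proposition 5.1(2), the right side has mean $o(t)$. Thus $\max_{0\le x<2t}\psi_x(t)\le(\Lambda+2\varepsilon)t$ with probability tending to one.

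If $y$ is supported in an interval of $L$ sites, then $\|y\|\le CL^{2r}\|Ky\|$. To see this, write $K$, up to a shift and a constant, as a product of $2r$ operators $y\mapsto(y_{x+1}-\alpha y_x)_x$ with $\alpha\in\mathbb C$. Each is inverted on finitely supported vectors by recursion, from the left if $|\alpha|\le1$ and from the right otherwise. Each inversion costs a factor at most $CL$.

Apply this inequality to $y=\tilde M_te_x$, for which $Ky=M_tKe_x$. Let $B=[0,2t)$ and $Y_t=t^{-1}\log\|\tilde M_t1_B\|$. Using (F1), we conclude that $(Y_t-\Lambda)^+\to0$ in probability. By (F2), $\mathbb Ee^{tY_t}\le2te^{Ct}$, so Jensen's inequality bounds every fixed positive exponential moment of $Y_t$ for large $t$. Hence, for each $\lambda>0$,

$$\limsup_{t\to\infty}\mathbb Ee^{2\lambda Y_t}\le e^{2\lambda\Lambda}.$$

Fix $\lambda$, take $t\ge\lambda$ large, and then take $n$ large. Divide $\mathbb Z_n$ into arcs with lengths in $[t,2t)$. By (F1), the number of arcs reached from a given arc in time $t$ has bounded second moment. The coupling in (F1), the moment bound in (F2) and the Cauchy–Schwarz inequality give, for every arc $B$,

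$$\sum_{B'}\mathbb E\|1_{B'}\tilde M_t1_B\|^{\lambda/t}\le Ce^{\lambda\Lambda},$$

with $C$ independent of $\lambda$.

Since $\lambda/t\le1$, the function $\Psi(v)=\sum_B\|1_Bv\|^{\lambda/t}$ is subadditive. Thus $\mathbb E\Psi(\tilde M_tv)\le Ce^{\lambda\Lambda}\Psi(v)$. Iteration and Jensen's inequality give $\chi_n\le\Lambda+(\log C)/\lambda$ for all large $n$. Let $\lambda\to\infty$. □

### 5.2. The stationary weight vector

**Theorem 5.1.** *Assume* (H1) *and* (H2), *and suppose that $\zeta^2$ has a bounded density. For every learning rate $\eta$ and every $\varepsilon>0$ there is an integer $k$ such that, for all $n$ and every stationary law $\pi$,*

$$\mathbb E_\pi\,\mu_k(w)\ge1-\varepsilon .$$

**Proof.** By (H1), $1/\hat g$ has summable Fourier coefficients. Hence $(G^{\mathrm t})^{-1}$ is approximated in operator norm, uniformly in $n$, by matrices of bounded bandwidth. Such matrices enlarge the size of a support by a bounded factor, and $1-\mu_k$ is the squared distance to the vectors with at most $k$ nonzero entries. It therefore suffices to prove the theorem for $v$.

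Suppose it fails. Then there are $\varepsilon\in(0,1)$, integers $k_j\to\infty$, and stationary laws $\pi_j$ on rings of sizes $n_j>k_j$, such that $\mathbb E_{\pi_j}\mu_{k_j}(v)\le1-\varepsilon$. Passing to a subsequence, we assume that $\|v\|_\infty$ converges in law. Given $\varepsilon_1>0$, choose $\delta>0$ so that the limit law gives $(0,\delta]$ mass less than $\varepsilon_1$.

For unit vectors $v$ and a fixed $t\ge1$, put

$$\Delta_j(v)=t^{-1}\mathbb E\log\|M_tv\|-\chi_{n_j}.$$

By (4), its mean under $\pi_j$ is at most zero. By (F2) and Proposition 4.1, $\Delta_j\ge-C$ everywhere. We take first $t$ and then $j$ large, and consider three cases.

*Vectors with a large coordinate.* Let $\|v\|_\infty>\delta$. By (F1) and (F2), $\mathbb E\psi_0(t)$ on $\mathbb Z_{n_j}$ converges to its value on $\mathbb Z$. Propositions 5.1 and 5.2 then give $\Delta_j(v)\ge-\varepsilon_1$.

*Vectors with a diffuse part.* Since $\eta$ is fixed, $\tau\asymp1$ and $Q\ge c_2\|\cdot\|^2$ for some $c_2>0$. Apply Lemma 4.3 with tolerance $\min(t^{-2},c_2\varepsilon/4)$. Let $k$, which does not depend on $j$, bound the number of sites of $S$. The set

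$$\mathcal D=\{v:\ \mu_k(v)\le1-\varepsilon/2\}$$

has probability at least $\varepsilon/2$ once $k_j\ge k$.

For $v\in\mathcal D$ we have $Q(1_{S^c}v)\ge c_2\varepsilon/2$. Hence $\|N_tv\|^2\ge c_2\varepsilon/4$ with probability at least $1-t^{-2}$. By (F2), $\mathbb E(\log\|N_tv\|)^2\le Ct^2$, and so $\mathbb E\log\|N_tv\|\ge-C_\varepsilon$. Proposition 4.1 gives

$$\Delta_j(v)\ge\gamma/2-\chi_{n_j}-C_\varepsilon/t\ge c_3>0,$$

with $c_3$ independent of $\varepsilon_1$.

*The remaining vectors.* They satisfy $(2k)^{-1/2}\le\|v\|_\infty\le\delta$. By the choice of $\delta$, this has probability at most $\varepsilon_1$ for large $j$.

Averaging over the three cases gives $0\ge c_3\varepsilon/2-(1+C)\varepsilon_1$. This is false for small $\varepsilon_1$. □

## 6. Conclusions

For local inputs on a ring, under (H1) and (H2), the answer to Adams' question depends on the product $n\eta$, which does not appear in the averaged equation. If the spectrum peaks only at zero and $n\eta$ is small, the neuron learns the leading eigenvector, as the analysis in [2] suggests. If $n\eta$ is large, the averaged equation still determines the frequency of the weights, but its leading eigenvectors are lost. A fixed fraction of the squared weight then gathers in a window of about $1/\eta$ synapses. When the squared contrast has a bounded density, the number of synapses in effective use stays bounded however many are available. A linear neuron can thus become selective for both position and frequency with no prescribed arbor.

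The theorems concern the ring, a single pattern shape, and either Eq. (1) or the normalized rule of Remark 2.1. They do not cover the open chain or the Euler discretization of the cubic forgetting term. Theorem 5.1 does not assert that its $k$ synapses lie in one window, or that $k$ can be taken of order $1/\eta$. We expect both to be true, but have proved them only for a fixed fraction of the weight, in Theorem 4.1.
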